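# A Lowest Label Simplex for the Maximum Flow Problem with $O(n^2\log n\log(nU))$ Expected Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized pivot rule for the primal network simplex algorithm for maximum flow, and in particular for Hochbaum's pseudoflow-based simplex. Consider a network with $n$ nodes and $m$ arcs whose finite nonzero capacities lie in $[1,U]$, and let $\rho=\log(2+m/n)$. The rule makes $O(n^2\rho\log(nU))$ pivots in expectation, where the previous bound was $O(mn)$. Every rule needs $\Omega(n^2)$ pivots on some dense networks. For polynomially bounded $U$ the algorithm can be run in expected time $O(mn+n^2\rho\log n)$. This improves the $O(mn\log n)$ bound for simplex whenever $m/n\to\infty$, and is $O(mn)$ for $m\ge n\log n\log\log n$.

For networks with $O(n)$ arcs of finite capacity, such as those of the maximum closure problem, we obtain bounds that hold for arbitrary real capacities. There the pseudoflow algorithm, the simplex algorithm, and a parametric analysis that generates all breakpoints each take $O(n^2\rho)$ expected iterations. All our iteration bounds hold for a deterministic rule at the cost of a polylogarithmic factor.

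## 1 Introduction

This paper describes a way of selecting entering arcs that reduces the number of iterations of the simplex and pseudoflow algorithms for maximum flow. Hochbaum [Hoc98, Hoc08] introduced the pseudoflow algorithm and the pseudoflow-based simplex. She showed that with a lowest label rule they take $O(mn)$ iterations and $O(mn\log n)$ time, and that the same time suffices for a complete parametric analysis. For the primal simplex algorithm, the bound of $mn$ pivots is due to Goldfarb and Hao [GH90], and the time bound $O(mn\log n)$ to Goldberg, Grigoriadis and Tarjan [GGT91]. A dual simplex algorithm runs in $O(n^3)$ time [ACGJ98], and the pseudoflow algorithm can be implemented in $O(mn\log(n^2/m))$ time [HO13]. Both retain an $O(mn)$ bound on the number of iterations. We know of no better published bounds for these methods, even for polynomially bounded capacities.

Our analysis separates two kinds of iterations. In the first kind, the entering arc is driven from one of its bounds to the other while the labels of its endpoints stay fixed. We make these iterations rare by measuring labels with arc lengths roughly inversely proportional to capacities. In the second kind, a label changes first. We make these rare by choosing the entering arc at random from the equally good candidates. The rule uses only capacities and distance labels. It solves no auxiliary flow problem, and it permits any choice of leaving arc.

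Let $\rho=\log(2+m/n)$. Our contributions are the following, with degenerate pivots included in all counts.

1. A primal simplex algorithm that makes $O(n^2\rho\log(nU))$ expected pivots from any feasible basis, when the finite nonzero capacities lie in $[1,U]$. If $U=n^{O(1)}$ and $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, the bound improves to $O(n^2\rho)$.
2. For $U=n^{O(1)}$, an expected running time of $O(mn+n^2\rho\log n)$, obtained with a suitable scaling factor in the same algorithm.
3. For integer data of magnitude at most $U$, a complete parametric analysis whose pivot bound exceeds that of a single run by a factor $O(\log(nU))$.
4. For real capacities of which at most $\mu$ are finite, a bound of $O(n\mu+n^2\rho)$ expected iterations for the pseudoflow algorithm, the simplex algorithm, and the complete parametric analysis.
5. Deterministic iteration bounds within polylogarithmic factors of those above.

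Several ideas come from earlier work. The labels and the preference for a lowest label are those of [GH90], and Lemma 3 adapts the argument of [GH90, GGT91] to arc lengths and to forests. Cheriyan and Hagerup [CH95] used random arc selection, with a union bound over relabeling orders, to control premature relabelings in push-relabel algorithms. Cheriyan, Hagerup and Mehlhorn [CHM96] developed this into an algorithm with $\tilde O(n^{3/2}m^{1/2})$ flow operations. King, Rao and Tarjan [KRT94] replaced the randomness by load balancing. Lengths that depend on capacities are central to Goldberg and Rao [GR98], and weighted labels to [BBST24]. What is new here is a bound on the number of all iterations in terms of those of the first kind (Lemmas 6 and 7), together with a bound on the first kind along simplex paths (Lemma 10).

Our claims concern the simplex and pseudoflow methods. Other methods solve maximum flow in $O(mn)$ time [KRT94, Orl13], and in almost-linear or near-linear time for polynomially bounded integer capacities [CKL+22, Wic26]. For the closure problem see also [DOSV25].

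### 1.1 Notation

The network has $n$ nodes, including the source $s$ and the sink $t$, and $m=\Omega(n)$ arcs. It has no loops or parallel arcs. Arc $a$ has capacity $c_a\in[0,\infty]$, and the maximum flow value is finite. The number of arcs incident to $v$ is $\deg(v)$, and $C(P,Q)$ is the total capacity of the arcs from $P$ to $Q$.

A *pseudoflow* is a vector $f$ with $0\le f_a\le c_a$. Each arc $a=(i,j)$ has two *darts*: $(i,j)$, with residual capacity $c_a-f_a$, and $(j,i)$, with residual capacity $f_a$. Darts of different arcs are distinct. A dart is *residual* if its residual capacity is positive, and *saturated* otherwise.

Logarithms are to base 2. An arithmetic operation, or a uniform random choice from an array, takes unit time.

## 2 The s-Excess Problem and Its Parametric Version

In the maximum s-excess problem [Hoc98] we are given a capacitated graph $(V,A)$ with node weights $w_v$. We seek $S\subseteq V$ maximizing $\sum_{v\in S}w_v-C(S,V\setminus S)$.

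Attach source and sink arcs of finite capacities with $c_{sv}-c_{vt}=w_v$. The capacity of the cut with source set $\{s\}\cup S$ is then $\sum_vc_{sv}$ minus the s-excess of $S$. Maximum s-excess sets thus correspond to minimum cuts. In the *standard network* of the problem, a node of positive weight has only an arc from $s$. Every other node has only an arc to $t$, possibly of capacity zero.

In the parametric problem $w_v(\lambda)=\alpha_v+\lambda\beta_v$ with $\beta_v\ge0$. This covers source capacities that are linear and nondecreasing in $\lambda$, together with sink capacities that are linear and nonincreasing. The optimal value $\Phi(\lambda)$ is convex and piecewise linear, and a *complete parametric analysis* finds all its breakpoints. We use the standard fact that there is a unique minimal optimal set $S(\lambda)$, and that $S(\lambda)\subseteq S(\lambda')$ for $\lambda\le\lambda'$; see [GGT89].

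## 3 Preliminaries and Definitions

All the algorithms below maintain a pseudoflow $f$ and a spanning forest $T$, with $f_a\in\{0,c_a\}$ for every arc outside $T$. The component of $t$ is the *weak tree*, and its node set is denoted by $W$. Nodes in $W$ are *weak*, and all others are *strong*.

**Definition 1.** A *run* is a sequence of steps of the following three types.

- A *merger* adds to $T$ the arc of a residual dart $(u,w)$ with $u$ strong and $w$ weak.
- A *push* sends flow, within the capacities, along darts of the weak tree that point towards $t$.
- A *split* removes an arc of the weak tree whose dart towards $t$ is saturated.

A run with $J$ mergers has fewer than $J+n$ splits.

**The simplex algorithm.** A *feasible basis* consists of a feasible flow $f$ of nonnegative value and a forest $T$ as above with two components, one containing $s$ and the other $t$. The variable for the flow value is always basic. The arcs eligible to enter are exactly those with a residual dart from a strong node to a weak node, and the basis is optimal if there is none.

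A pivot consists of a merger, a push of the bottleneck amount along the resulting tree path from $s$ to $t$, and a split of any one saturated dart of this path. The pseudoflow-based simplex is the case in which the network is standard, $f=0$ initially, and the initial forest consists of the source and sink arcs. The unused capacities of these arcs are the excesses and deficits of [Hoc98].

**The pseudoflow algorithm.** Start from the standard network, saturate the source arcs, and delete $s$. The initial forest consists of the sink arcs. Each strong component has one node with positive excess, called its root.

An iteration performs a merger and then pushes the excess of the merged root along the tree path to $t$. If the amount reaching a dart exceeds its residual capacity, the dart is saturated and split. The remainder stays at its tail, which becomes a root. This is the variant of [Hoc98, Section 5.1] that splits only when the residual capacity is strictly insufficient.

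The algorithm stops when no residual dart leads from a strong node to a weak node. At that point $f$ is a preflow with no excess in $W\setminus\{t\}$, and the flow into $t$ equals the capacity of the cut with sink set $W$. That cut is therefore minimum.

Every execution of either algorithm is a run.

## 4 Labels and Live Mergers

Fix positive integer arc lengths $\ell_a$ and a positive integer *horizon* $h\le 2n$. Both darts of $a$ have length $\ell_a$. A dart is *open* if it is residual or its arc is in $T$. The *label* $d(v)$ is the length of a shortest path of open darts from $v$ to $t$, or $\infty$ if there is none. An open dart $(u,w)$ of arc $a$ is *tight* if $d(u)=d(w)+\ell_a\le h$.

**Lowest label rule.** For each merger, take a strong node $u$ of lowest label and use a tight dart leaving $u$. If no strong node has label at most $h$, the rule offers no merger.

If $d(u)\le h$, a tight dart $(u,w)$ exists. Its head is weak, since $d(w)<d(u)$. Its arc $a$ is therefore outside $T$, and the dart has residual capacity $c_a>0$. So the rule is well defined. All runs from now on obey it.

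**Property 1.** *Labels never decrease.*

**Property 2.** *While $d(u)$ is unchanged, no dart leaving $u$ becomes tight.*

*Proof of both properties.* Pushes do not change the set of open darts, and splits only shrink it. A merger along $(x,y)$ opens only the dart $(y,x)$. Since $d(x)>d(y)$, this shortens no distance. Property 1 follows.

Now let $d(u)=K\le h$. A dart $(u,w)$ with $d(w)+\ell_a>K$ keeps this inequality. Any other dart $(u,w)$ that is not tight is not open. It can be opened only by a merger along $(w,u)$, and from that time on $d(w)>K$. □

**Definition 2.** A merger along $(u,w)$ is *live* until its arc is split or $d(w)$ increases. It is *full* if it ends with the split of its arc, and *premature* if it ends because $d(w)$ increases while the arc is still in $T$.

**Lemma 3.** *Let a merger along the dart $(u,w)$ of arc $a$ be live, and let $B$ be the component of $u$ in $T-a$. Then:*

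*(i) $d(u)$ has not changed since the merger;*

*(ii) every node of $B$ has label at least $d(u)$;*

*(iii) no node of $B$ is a strong node of lowest label.*

*Proof.* The dart is still open, so $d(u)\le d(w)+\ell_a$. Together with Property 1 this gives (i).

Statement (ii) implies (iii): if a node of $B$ is strong then so is $w$, and $w$ has a smaller label.

We prove (ii) by induction over the steps. Just after the merger, $B$ consists of formerly strong nodes, among which $u$ had lowest label. Splits and label increases preserve (ii). A later merger $(u',w')$ has $u'\notin B$ by (iii), so it enlarges $B$ only if $w'\in B$. In that case the added nodes were strong, and their labels are at least $d(u')>d(w')\ge d(u)$. □

Since $d(t)=0$, we have $t\notin B$. Thus whenever the arc of a live merger $(u,w)$ lies in the weak tree, its dart towards $t$ is $(u,w)$. It follows that **a full merger carries exactly $c_a$ units of flow while it is live**. In particular, its arc has finite positive capacity.

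A tree path may be much longer than $h$. Its live arcs, however, have small total length.

**Corollary 4.** *On any tree path to $t$, the arcs of live mergers have total length at most $h$.*

*Proof.* Let their darts be $(u_1,w_1),\dots,(u_r,w_r)$, in order towards $t$. Lemma 3(ii), applied to $(u_{i+1},w_{i+1})$, gives $d(w_i)\ge d(u_{i+1})$. By Lemma 3(i), the total length is $\sum_i(d(u_i)-d(w_i))\le d(u_1)\le h$. □

**Corollary 5.** *Each arc is used in at most $2h$ mergers.*

*Proof.* Consider a merger along $(u,w)$ and the next merger on the same arc. If the first is premature, then $d(w)$ increases between them. If it is full, the second uses the dart $(w,u)$, and again $d(w)$ has increased. So the sum $d(u)+d(w)$ increases from each merger on the arc to the next. At a merger this sum lies in $\{1,\dots,2h\}$. □

## 5 The Number of Mergers

In this section $J$ denotes the number of mergers of a run, and $M$ the number of full mergers. By Corollary 5, $J\le 2hm$.

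A *target* is a pair $(w,j)$ with $w$ a node and $j\in\{0,\dots,h-1\}$. It *expires* at the first moment when $d(w)>j$. The target of a tight dart $(u,w)$, or of a merger along it, is $(w,d(w))$. A premature merger ends when its target expires.

### 5.1 Random Selection

Let $b=\lceil m/n\rceil$. Partition the darts leaving each node $u$ into $\lceil\deg(u)/b\rceil$ fixed *groups* of size at most $b$. There are at most $3n$ groups in all.

**Random rule.** Given the lowest label strong node $u$, take any of its groups that contains a tight dart. Choose uniformly among the tight darts of that group.

All other choices in the run may depend on the past in any way.

**Lemma 6.** *Under the random rule, for every $x\ge0$, with probability at least $1-9e^{-x}$,*
$$J\le 4M+O(nh\rho)+8x.$$
*In particular, $\mathbb E[J]\le4\,\mathbb E[M]+O(nh\rho)$.*

*Proof.* A *slot* is a pair $(\Gamma,K)$ with $\Gamma$ a group and $K\in\{1,\dots,h\}$. A merger belongs to this slot if it uses a dart of $\Gamma$ while the tail has label $K$. The targets of the slot are the pairs $(w,K-\ell_a)$, one for each dart $(u,w)\in\Gamma$ whose arc $a$ has $\ell_a\le K$.

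Define a graph $H$ on the targets by joining two of them if they are targets of a common slot. This graph does not depend on the run. Each dart entering $w$ places $(w,j)$ in at most one slot, so $(w,j)$ has degree at most $b\deg(w)$ in $H$.

An acyclic orientation is determined by its outdegrees. Indeed, if two orientations have the same outdegrees, the edges on which they differ form an Eulerian subgraph of each, which contains a directed cycle unless it is empty. By the inequality of arithmetic and geometric means, the number $Q$ of acyclic orientations of $H$ therefore satisfies
$$Q\le\prod_w\bigl(1+b\deg(w)\bigr)^h\le(1+2b^2)^{nh}.$$
Hence $\ln Q=O(nh\rho)$.

Fix an acyclic orientation $\pi$. It orders the targets of each slot linearly. At a merger, list the $r$ tight darts of the chosen group in the $\pi$-order of their targets, breaking ties in a fixed way. Call the merger *$\pi$-late* if it uses one of the last $\lceil r/2\rceil$ darts of the list.

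Conditioned on the past, each merger is $\pi$-late with probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that the run has at least $i$ mergers, and that fewer than $i/4$ of the first $i$ are $\pi$-late, is at most $e^{-i/8}$. Sum this over all $\pi$ and all integers $i\ge8(\ln Q+x)$. We find that with probability at least $1-9e^{-x}$,
$$J<8(\ln Q+x),\quad\text{or}\quad\text{for every $\pi$ at least $J/4$ mergers are $\pi$-late.}\tag{1}$$

Now consider the completed run. Order the targets by the time at which they expire. Break ties arbitrarily, and put last the targets that never expire. Let $\pi^*$ be the induced orientation of $H$.

Suppose that a premature, $\pi^*$-late merger is chosen from $r$ tight darts. When its target expires, the targets of all earlier darts in the list have expired as well. Fewer than $r/2$ of the listed darts can then be tight in this slot. By Property 2 the slot gains no tight darts, and by Lemma 3(iii) it has no other merger in the meantime. So its next merger, if any, is chosen from fewer than $r/2$ darts. Each slot therefore has at most $1+\log b$ mergers that are both premature and $\pi^*$-late.

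There are at most $3nh$ slots, and fewer than $n$ mergers are live at the end of the run. The number of $\pi^*$-late mergers is thus at most
$$M+n+3nh(1+\log b).$$
Since (1) covers all orientations at once, it applies to $\pi^*$. This proves the tail bound, and integrating over $x$ gives the bound on the expectation. □

### 5.2 Deterministic Selection

The *load* of a target is the number of mergers that have used it so far.

**Least load rule.** Given the lowest label strong node $u$, choose a tight dart leaving $u$ whose target has least load.

**Lemma 7.** *Under the least load rule, $J=O(M\log n+nh\log^3n)$.*

*Proof.* Assume $J\ge2$, and number the mergers $1,\dots,J$. Note that $\log J=O(\log n)$. Put $\varepsilon=1/(2\log J)$.

For a target $y$, let $D(y)$ be the number of mergers performed before $y$ expires, with $D(y)=J$ if it never does. Let $\Lambda_y$ be its final load. If merger $i$ is the $r$-th merger with target $y$, define its *height* to be $\eta(i)=r$, and put
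$$L(i)=L_y(r)=D(y)-i+1.$$
The sequence $L_y(1),L_y(2),\dots$ is decreasing and lies in $[1,J]$.

Divide the mergers into at most $nh$ sequences according to the tail $u$ and its label at the time of the merger. Heights are nondecreasing along each sequence, because loads grow and, by Property 2, the set of tight darts shrinks. Call merger $i'$ *regular* if it has an immediate predecessor $i$ in its sequence such that $i$ is premature, $\eta(i)\ge2$, and $\eta(i')\le(1+\varepsilon)\eta(i)$.

Let $I$ be the number of irregular mergers. By Lemma 3(iii), a predecessor has ended before its successor is performed, so it is full or premature. At most $nh$ mergers have height 1. Along one sequence the height grows by a factor exceeding $1+\varepsilon$ only $O(\log^2J)$ times. Therefore
$$I\le M+O(nh\log^2n).$$

Let $i'$ be regular, with target $y$ and predecessor $i$. Since $i$ is premature, $L(i)\le i'-i$. By Property 2, the target $y$ was available to merger $i$, so its load at that time was at least $\eta(i)-1$. Hence
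$$L_y(\eta(i)-1)\ge D(y)-i+1\ge L(i)+L(i')\ge2\sqrt{L(i)L(i')}.$$
Set $\gamma(i')=\log L_y(\eta(i)-1)-\log L_y(\eta(i'))$. Then
$$\gamma(i')\ge1+\tfrac12\bigl(\log L(i)-\log L(i')\bigr).$$
The differences on the right telescope over each maximal block of consecutive regular mergers in a sequence. There are at most $I$ such blocks, so
$$\sum\gamma(i')\ge J-I-\tfrac12I\log J.$$

On the other hand, $\gamma(i')$ is a sum of at most $\varepsilon\Lambda_y+1$ consecutive differences $\log L_y(r)-\log L_y(r+1)$, the last of which has $r+1=\eta(i')$. Mergers with the same target have different heights, so each difference is used at most $\varepsilon\Lambda_y+1$ times. The differences of one target are nonnegative and sum to at most $\log J$. Thus
$$\sum\gamma(i')\le\sum_y(\varepsilon\Lambda_y+1)\log J\le\tfrac12J+nh\log J.$$
The two bounds together give $J=O((I+nh)\log J)$. □

### 5.3 Implementation

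We use two standard data structures, each taking $O(\log n)$ amortized time per operation. Dynamic trees [ST83, GGT91] support linking, cutting and rerooting, adding flow along a path, and finding the bottleneck of a path or its first dart with residual capacity below a given value. Euler tour trees [Tar97] support linking, cutting, changing a node key, and finding the minimum key of a component.

**Lemma 8.** *Under the random rule, $J$ iterations of the simplex or pseudoflow algorithm take $O(mh+(J+nh)\log n)$ time.*

*Proof.* We maintain $\min\{d(v),h+1\}$ by the method of Even and Shiloach [ES81]. Start with all stored labels equal to zero. Initially, and after each step, repeat the following while possible: take a node $v\ne t$ whose stored label is at most $h$ and which has no tight outgoing dart with respect to the stored labels, and raise its label by one.

This preserves the inequality $d(u)\le d(w)+\ell_a$ on all open darts, so stored labels never exceed distances. When the process stops, every node with stored label at most $h$ has a tight path to $t$. The stored values are then correct.

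Each group keeps its tight darts in an array with constant time insertion, deletion and sampling. Each node keeps a list of its groups that contain tight darts. Raising the label of $v$ requires $O(\deg v)$ updates to these structures, for a total of $O(mh)$. A merger or split requires $O(1)$ further updates.

Store the flows of $T$ in dynamic trees and the labels in Euler tour trees. Keep the minimum labels of the strong components in a heap. There are $O(nh)$ label changes and $O(J+n)$ mergers, splits and path pushes. Each costs $O(\log n)$. □

## 6 The Simplex Algorithm with Scaled Lengths

Assume that every finite nonzero capacity lies in $[1,U]$. The capacities need not be integers. The algorithm has a parameter $k\ge2$ and works in $p=\lceil\log_k(nU)\rceil$ phases.

### 6.1 The Algorithm

```
begin
  Start from any feasible basis. Set h ← 2n.
  for j = 1, …, p do
      Δ_j ← U / k^j.
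      Set ℓ_a ← ⌈nΔ_j / c_a⌉ if 0 < c_a < ∞, and ℓ_a ← 1 otherwise.
      Compute the labels for these lengths.
      while some strong node has label at most h do
          Let u be a strong node of lowest label.
          Select a tight dart (u,w) by the random rule.
          Pivot on its arc and update the labels.
      end
  end
end
```

Each phase is a run in the sense of Sections 3 and 4. The basis passes unchanged from one phase to the next.

In the last phase $n\Delta_p\le1$, so all lengths are 1 and every finite label is less than $n$. Weak nodes have finite labels, and so does the tail of any residual dart into $W$. The last phase therefore ends with an optimal basis.

### 6.2 Complexity

Let $\Delta_0=U$. Let $F_j$ be the difference between the maximum flow value and the flow value after $j$ phases.

**Lemma 9.** *$F_j\le m\Delta_j$ for $j=0,\dots,p$.*

*Proof.* A finite cut has capacity at most $mU$, which settles the case $j=0$.

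Let $j\ge1$. At the end of phase $j$ the source is strong, so $d(s)>2n$. Take a flow of value $F_j$ in the residual network that is a sum of flows on simple paths from $s$ to $t$. Let $g_a\le c_a$ be the total amount it sends on the two darts of $a$. Each of the paths is open, so it has length more than $2n$. It also has fewer than $n$ darts. Hence
$$2nF_j\le\sum_a\ell_ag_a\le\sum_ag_a+\sum_{a:\,0<c_a<\infty}\frac{n\Delta_j}{c_a}\,g_a\le nF_j+mn\Delta_j.\qquad\square$$

**Lemma 10.** *Each phase has at most $2km$ full mergers.*

*Proof.* Consider phase $j$. When a pivot pushes $\delta$ units, credit $\delta\ell_a$ to each live merger whose arc $a$ lies on the path from $s$ to $t$. By Corollary 4 the pivot gives out at most $h\delta$. By Lemma 9 the whole phase gives out at most
$$hF_{j-1}\le2nm\Delta_{j-1}=2km\cdot n\Delta_j.$$
A full merger on arc $a$ carries $c_a$ units while it is live, so it receives $c_a\ell_a\ge n\Delta_j$. □

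**Theorem 11.** *Let the finite nonzero capacities lie in $[1,U]$, let $k\ge2$, and let $p=\lceil\log_k(nU)\rceil$. From any feasible basis, and for any choice of leaving arcs, the algorithm reaches an optimal basis. The expected number of pivots is*
$$O\bigl(p\,(km+n^2\rho)\bigr),$$
*and the expected running time is*
$$O\bigl(p\,(mn+(km+n^2\rho)\log n)\bigr).$$
*With the least load rule in place of the random rule, the number of pivots is always $O(p\,(km\log n+n^2\log^3n))$.*

*Proof.* Apply Lemmas 6, 7 and 8 to each phase, with $h=2n$ and $M\le2km$, and sum over the phases. For the least load rule, the loads are reset at the start of each phase. □

**Corollary 12.** *Under the assumptions of Theorem 11:*

*(i) With $k=2$, the random rule makes $O(n^2\rho\log(nU))$ expected pivots, and the least load rule makes $O(n^2\log^3n\log(nU))$ pivots.*

*(ii) If $U=n^{O(1)}$ and $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$, then $k=2n^\varepsilon$ gives $O(n^2\rho)$ expected pivots.*

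*(iii) If $U=n^{O(1)}$, then $k=2\sqrt n$ gives expected time $O(mn+n^2\rho\log n)$. This is $o(mn\log n)$ when $m/n\to\infty$, and is $O(mn)$ when $m\ge n\log n\log\log n$.*

*Proof.* For (i), use $m\le n^2$. In (ii) and (iii) we have $p=O(1)$. In (ii), $km\le2n^2$. In (iii), $km\log n=O(mn)$, and with $z=m/n$ the remaining term equals $mn\log n\cdot\log(2+z)/z$. □

### 6.3 Parametric Analysis

We combine Theorem 11 with the usual recursion on the parameter interval [ES76, GGT89].

**Corollary 13.** *Suppose that the capacities and the coefficients $\alpha_v,\beta_v$ of a parametric s-excess problem are integers of magnitude at most $U$. Under either rule, all breakpoints can be found within $O(\log(nU))$ times the pivot bound of Theorem 11.*

*Proof.* A breakpoint is the intersection of the lines that give the s-excess of two sets. It is therefore a fraction with denominator at most $nU$ and absolute value less than $R=(n+m)U+1$. Distinct breakpoints differ by at least $(nU)^{-2}$.

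The set $S(\lambda)$ is constant between breakpoints. At a breakpoint it has the least slope among the optimal sets, so it equals the minimal optimal set just to the left. Thus $[\lambda',\lambda'')$ contains a breakpoint exactly when $X=S(\lambda'')\setminus S(\lambda')$ is nonempty.

Compute $S(-R)$ and $S(R)$, and process $[-R,R)$ recursively. Discard an interval with $X=\emptyset$. A remaining interval of length at most $(nU)^{-2}$ contains exactly one breakpoint, which is the intersection of the lines of its two end sets. Bisect every other interval.

At the midpoint $\lambda$, the set $S(\lambda)\setminus S(\lambda')$ is the minimal optimal set of the s-excess problem on the subgraph induced by $X$, with weights
$$w_v(\lambda)+C(S(\lambda'),\{v\})-C(\{v\},V\setminus S(\lambda'')).$$
Solve this problem by Theorem 11, with the same $k$, and take the nodes reachable from the source in the final residual network.

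The recursion has depth $O(\log(nU))$. After denominators are cleared, all capacities are integers of size $(nU)^{O(1)}$, so each call has $O(p)$ phases. The sets $X$ at one depth are disjoint. The sizes $n_i,m_i$ of their networks therefore satisfy $\sum n_i=O(n)$ and $\sum m_i=O(m)$. Since $z\log(2+m/z)$ increases with $z$, we also have $\sum n_i^2\log(2+m_i/n_i)=O(n^2\rho)$. Each depth thus costs at most a constant times the bound of Theorem 11. □

## 7 Networks with Few Finite Capacities

We now allow arbitrary real capacities, of which at most $\mu$ are finite. We have $\mu=O(n)$ for the maximum closure problem, for maximum flow with node capacities only, and for bipartite $b$-matching with uncapacitated edges.

No scaling is needed here. Use unit lengths and $h=n$ throughout. As in Section 6.1, the rule then offers a merger exactly when some residual dart leads from a strong node to a weak node.

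### 7.1 The Pseudoflow and Simplex Algorithms

**Theorem 14.** *Suppose that at most $\mu$ arcs have finite capacity. With the random rule, the pseudoflow algorithm and the simplex algorithm each take $O(n\mu+n^2\rho)$ expected iterations and $O(mn+(n\mu+n^2\rho)\log n)$ expected time. With the least load rule, each takes $O(n\mu\log n+n^2\log^3n)$ iterations.*

*Proof.* Only arcs of finite capacity can have full mergers. By Corollary 5, every run therefore has $M\le2n\mu$. Apply Lemmas 6, 7 and 8. □

### 7.2 Parametric Analysis in a Single Run

We generate the breakpoints in increasing order, as in the parametric breadth-first search of [BKMMS24]. Here the tree is repaired by simplex exchanges.

Solve the standard network for an initial value $\lambda_0$ by either algorithm. In the case of simplex, regard unused source capacity as excess at the strong nodes. For $\lambda\ge\lambda_0$, raise the source capacity of each node $v$ by $(\lambda-\lambda_0)\beta_v$. By Section 2, the resulting network represents the weights $w_v(\lambda)$. We treat the added amount as a supply at $v$, so that no dart is added. A strong node keeps its new supply as excess. A weak node sends it to $t$ along the tree.

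The *rate* of a tree dart towards $t$ is the sum of $\beta_v$ over the subtree behind it. Repeat the following iteration while some dart has positive rate.

1. Increase $\lambda$, possibly by zero, until a dart of positive rate is saturated. Split that dart.
2. If the rule offers a merger, perform it. Otherwise report $\lambda$.

Step 1 is well defined because the sink arcs have finite capacity.

**Theorem 15.** *The reported values greater than $\lambda_0$ are exactly the breakpoints greater than $\lambda_0$. If at most $\mu$ arcs have finite capacity, the total number of iterations, including those at $\lambda_0$, satisfies the iteration bounds of Theorem 14.*

*Proof.* We claim that before each iteration no residual dart leads from a strong node to a weak node. This holds at $\lambda_0$. Whenever it holds, all strong nodes have infinite labels, and by Property 1 they keep them. A merger in Step 2 therefore reattaches the subtree that was just split off, and restores the previous set $W$. The old strong nodes still have infinite labels, so the claim persists. If the rule offers no merger, the claim holds for the new set $W$.

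Consequently, as $\lambda$ increases we have a preflow that saturates the cut with sink set $W$ and leaves no excess in $W\setminus\{t\}$. This cut is minimum, and its capacity has slope $\sum_{v\in W\setminus\{t\}}\beta_v$. The slope is unchanged by an iteration with a merger. In an iteration without one, it drops by the positive rate of the split dart. When no dart has positive rate, the cut remains minimum for all larger $\lambda$. The minimum cut capacity is a linear function minus $\Phi(\lambda)$, so the first assertion follows.

The whole computation is one run with fixed lengths, and so has $M\le2n\mu$. Lemmas 6 and 7 bound its mergers. An iteration without a merger shrinks $W$ permanently, so there are fewer than $n$ of these. □

## 8 Comparing the Bounds

For polynomially bounded capacities, the dependence on $n$ in Corollary 12(i) is optimal up to logarithmic factors. Take a complete bipartite graph with $r$ nodes on each side and unit capacity arcs from left to right. Join $s$ to each left node, and each right node to $t$, by an arc of capacity $r$. The only maximum flow saturates all $r^2$ middle arcs. The forest of a basis contains $2r$ arcs, and the flow on any other arc changes only after that arc enters. Starting from the zero flow, every primal simplex rule therefore needs at least $r^2-2r=\Omega(n^2)$ pivots.

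Our results leave the $O(mn)$ iteration bound unimproved in three cases. The first is that of networks with $m=O(n)$. The second is the simplex algorithm when $\Theta(m)$ capacities are finite and their ratios are unrestricted, since the bound of Theorem 11 depends on $U$. The third is the pseudoflow algorithm with $\Theta(m)$ finite capacities. Lemma 10 does not extend to it, because that algorithm may push excess that never reaches the sink.
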